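\documentclass[envcountsame, oribibl]{llncs}

\usepackage{cite}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,mathtools,amssymb}

\title{A Dimension-Free Guarantee for Imprecise Continuous-Time Markov Chains Learned from a Single Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dimension-Free Guarantee for Learned Imprecise CTMCs}
\institute{}

\newcommand{\states}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lE}{\underline{\mathbb{E}}}
\newcommand{\uE}{\overline{\mathbb{E}}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\est}{\hat{\theta}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\maketitle

\begin{abstract}
We study how far one can trust an imprecise continuous-time Markov chain that is learned from a single path, using the set-valued estimator of Krak, Erreygers and De Bock with $s$ pseudo-counts per state. This set typically does not contain the true rate matrix. We show that its inferences are reliable nonetheless: the probability that a lower expectation ever exceeds the true expectation by more than $\epsilon$ is at most $9e^{-s\epsilon/6}$. This holds for every $[0,1]$-valued function of the path that is settled at a stopping time and vanishes if a given state is visited by then. The last condition cannot be dropped, but can always be met by adding one unobserved state. The bound does not involve the number of states, the horizon or any mixing property, and its exponent is optimal up to a constant factor. It carries over to the Imprecise Dirichlet Model in discrete time, but it fails if the data are pooled from many short paths.
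\end{abstract}

\section{Introduction}

An imprecise continuous-time Markov chain (CTMC) describes a stochastic system by a \emph{set} of transition rate matrices, and answers questions about this system with lower and upper expectations~\cite{skulj,krak2017}. These bounds are meant to protect their user against errors in the parameters. When the set is learned from data, it is a statistical question whether they do.

Krak, Erreygers and De Bock~\cite{krak2018} derived a natural way to learn such a set from one observed path. Their estimator $\mathcal{Q}_s$ adds $s$ pseudo-transitions with unknown destination to every state. It is the continuous-time limit of the Imprecise Dirichlet Model (IDM)~\cite{walley}, which is used in the same way for discrete-time chains; see e.g.~\cite{iskandar}. They propose $\mathcal{Q}_s$ as a basis for robust inference, but leave open what the resulting bounds guarantee, and how large $s$ should be.

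In this work, we answer both questions. The usual route to a guarantee is to make the set of models a confidence region, by dividing an error probability over the transitions~\cite{ashok,meggendorfer}; see~\cite{kueffner} for recent work on time-uniform verification. That route is closed here. For an irreducible chain observed during a time $t$, the diameter of $\mathcal{Q}_s$ is of order $s/t$ and its distance to the true matrix is of order $1/\sqrt{t}$. Finer analyses of learned models, such as~\cite{agarwal,kalyanakrishnan}, deal with accumulated rewards and independent samples from each state, and their bounds depend on the horizon and the number of states. From a single path, a whole transition matrix can be learned without mixing assumptions, but for dense chains this takes a number of observations that is quadratic in the number of states~\cite{bensimon}.

Our main result is that none of these quantities matters for the choice of $s$. For any one inference with values in $[0,1]$, the choice
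\begin{equation*}
s=\frac{6}{\epsilon}\log\frac{9}{\delta}
\end{equation*}
ensures that, with probability at least $1-\delta$, the learned lower expectation is at no time more than $\epsilon$ too high. The chain can have any number of states and need not be irreducible. The inference can depend on the entire path, over a bounded or unbounded horizon. We only require a state that is \emph{fatal} for the inference. For the probability of reaching one set before another such a state is always present, and for other inferences it suffices to add a state that is never observed.

We also show that this result is essentially the best possible. The order $\epsilon^{-1}\log(1/\delta)$ is needed already for three states. Without a fatal state, no value of $s$ suffices. Perhaps surprisingly, no value of $s$ suffices either if the counts come from many short paths: our proof relies on the fact that a single path leaves each state about as often as it enters it. All proofs are collected in the appendix.

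\section{A Short Review of the Imprecise Estimator}\label{sec:review}

Let $\states$ be a finite state space. For a rate matrix $Q'$ on $\states$ and a state $x$, we write $\E^x_{Q'}$ for the expectation over the right-continuous paths $\omega$ of the homogeneous CTMC that has rate matrix $Q'$ and starts in $x$~\cite{norris}.

We observe a homogeneous CTMC $\{X_t\}_{t\geq0}$ with an unknown rate matrix $Q=(q_{xy})$ and an arbitrary initial distribution. The symbols $P$ and $\E$ without indices refer to this process. At time $t>0$, the data consist of the numbers $n_{xy}$ of transitions from $x$ to $y$ in $[0,t]$ and the times $d_x$ spent in each state $x$; we suppress their dependence on $t$. The maximum-likelihood estimator $Q^\ML$ has off-diagonal elements $n_{xy}/d_x$, and we abbreviate $\E^x_{Q^\ML}$ to $\E^x_\ML$.

For $s>0$, the estimator $\mathcal{Q}_s$ of~\cite{krak2018} consists of the rate matrices $Q'$ for which there is a row-stochastic matrix $A$ with
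\begin{equation}\label{eq:estimator}
q'_{xy}=\frac{n_{xy}+sA(x,y)}{d_x}\quad\text{for all }x\neq y\text{ such that }d_x>0.
\end{equation}
It is assumed in~\cite{krak2018} that all $d_x$ are positive. We do not need this: if $d_x=0$, we leave row $x$ of $Q'$ unconstrained, and we let row $x$ of $Q^\ML$ be zero.

The lower and upper expectations of a function $F$ of the path, as learned at time $t$, are
\begin{equation*}
\lE^x_{s,t}[F]\coloneqq\inf_{Q'\in\mathcal{Q}_s}\E^x_{Q'}[F]
\quad\text{and}\quad
\uE^x_{s,t}[F]\coloneqq\sup_{Q'\in\mathcal{Q}_s}\E^x_{Q'}[F].
\end{equation*}
Other types of imprecise CTMC also admit non-homogeneous or non-Markovian processes~\cite{krak2017}. Their bounds can only be wider, so our guarantees apply to them as well.

\section{Inferences with the Estimator}\label{sec:inferences}

We consider every bounded quantity whose value becomes known while the process runs.

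\begin{definition}[Inference]
An \emph{inference} is a measurable function $F$ of the path with values in $[0,1]$, together with a stopping time $\zeta$ with values in $[0,\infty]$, such that $F$ is determined by the path on $[0,\zeta]$, and $F=0$ if $\zeta=\infty$. Both may also depend on an auxiliary random variable $V$ that is known at time zero, has a known distribution and is independent of the chain.
\end{definition}

Any measurable $[0,1]$-valued function of the path on a fixed interval $[0,T]$ is an example. So is the indicator of reaching a set $\mathcal{A}$ before a set $\mathcal{B}$, with or without a deadline. Normalised discounted rewards are obtained by letting $\zeta$ be an independent exponential time and $F=f(\omega(\zeta))$.

\subsection{Fatal States}

\begin{definition}[Fatal State]
A state $z$ is \emph{fatal} for an inference if $F=0$ on every path that visits $z$ at or before time $\zeta$.
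\end{definition}

For instance, each state in $\mathcal{B}$ is fatal for reaching $\mathcal{A}$ before $\mathcal{B}$. If there is a fatal state, then the worst use of the pseudo-transitions is to send them all there. To describe the result, we define the \emph{exposure} $\tau$ of a path $\omega$ and the \emph{killed estimate} $\est^x_{s,t}$ by
\begin{equation}\label{eq:killed}
\tau\coloneqq\int_0^\zeta\frac{\mathrm{d}u}{d_{\omega(u)}}
\quad\text{and}\quad
\est^x_{s,t}(F)\coloneqq\E^x_\ML\bigl[Fe^{-s\tau}\bigr],
\end{equation}
with $1/0\coloneqq\infty$. The exposure adds up, over all states, the time that $\omega$ spends in a state as a fraction of the time for which we observed that state.

\begin{proposition}\label{prop:killed}
For every inference, $\lE^x_{s,t}[F]\geq\est^x_{s,t}(F)$. If the inference has a fatal state, then equality holds.
\end{proposition}

\subsection{Adding an Unobserved State}

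The off-diagonal rates in~\eqref{eq:estimator} are never smaller than those of $Q^\ML$. An overestimated rate can therefore only be compensated by a jump to some unfavourable state, and this is not always possible.

\begin{proposition}\label{prop:nofatal}
There are a two-state chain and an inference $F=f(\omega(1))$ such that, for a suitable state $x$ and every $s>0$,
\begin{equation*}
P\Bigl(\liminf_{t\to\infty}\lE^x_{s,t}[F]>\E^x_Q[F]+\tfrac15\Bigr)>\tfrac13.
\end{equation*}
\end{proposition}

The remedy is in the spirit of the IDM, which allows for categories that have not yet been seen~\cite{walley}; a similar fictitious state is used in reinforcement learning~\cite{szita,tiapkin}. We add a state $\partial$ that the true chain never enters, and put $F\coloneqq0$ on the paths that reach $\partial$ before the inference is settled. This changes neither the data nor $\E^x_Q[F]$, and it makes $\partial$ fatal. By Proposition~\ref{prop:killed}, the lower expectation for the estimator $\mathcal{Q}_s$ on $\states\cup\{\partial\}$ then equals $\est^x_{s,t}(F)$, for \emph{every} inference.

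This quantity is easy to compute. If $F=f(\omega(T))$ and $D\coloneqq\mathrm{diag}(d_x)$ is invertible, for example, it is the $x$-component of $\exp\bigl(T(Q^\ML-sD^{-1})\bigr)f$.

\section{Reliability of the Learned Bounds}\label{sec:main}

\subsection{A Guarantee at All Times}

We can now state our main result.

\begin{theorem}\label{thm:main}
Consider any finite $\states$, any rate matrix $Q$, any distribution of $X_0$, any inference, any $x\in\states$ and any $s>0$. Let
\begin{equation*}
\Delta\coloneqq\sup_{t>0}\bigl(\est^x_{s,t}(F)-\E^x_Q[F]\bigr)_+.
\end{equation*}
Then
\begin{equation}\label{eq:main}
\E[\Delta]\leq\frac{13}{s}
\quad\text{and}\quad
P(\Delta>\epsilon)\leq9e^{-s\epsilon/6}\quad\text{for all }\epsilon>0.
\end{equation}
In particular, if the inference has a fatal state, then these bounds hold with the lower expectation $\lE^x_{s,t}[F]$ in place of $\est^x_{s,t}(F)$.
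\end{theorem}

Since the supremum runs over all $t$, we may monitor the estimate and stop observing whenever we like. Upper bounds follow by applying the theorem to the complementary inference. For hitting probabilities, this gives a two-sided guarantee for the estimator of~\cite{krak2018} without any added state.

\begin{corollary}\label{cor:hitting}
Let $\mathcal{A},\mathcal{B}\subseteq\states$ be non-empty and disjoint, and let $F$ be the indicator of reaching $\mathcal{A}$ before $\mathcal{B}$. With probability at least $1-18e^{-s\epsilon/6}$,
\begin{equation*}
\lE^x_{s,t}[F]-\epsilon\leq\E^x_Q[F]\leq\uE^x_{s,t}[F]+\epsilon\quad\text{for all }t>0.
\end{equation*}
\end{corollary}

The theorem also covers the discrete-time models from which $\mathcal{Q}_s$ was derived. Suppose that we observe $j$ steps of a homogeneous discrete-time Markov chain. Let $n_{xy}$ count the steps from $x$ to $y$, now including $y=x$, and let $n_x\coloneqq\sum_yn_{xy}$. For an inference on discrete-time paths, let $\est^x_{s,j}(F)$ be the expectation of $F$ for the chain that moves from $x$ to $y$ with probability $n_{xy}/(n_x+s)$, and to a fatal state otherwise. This is the lower expectation for the set of posterior means of the IDM, again with $\partial$ added if necessary.

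\begin{corollary}\label{cor:idm}
In discrete time, the bounds~\eqref{eq:main} hold for the largest amount $\Delta\geq0$ by which $\est^x_{s,j}(F)$, over all $j$, exceeds the true expectation of $F$.
\end{corollary}

So far, the initial state $x$ was fixed in advance. To forecast the continuation of the observed path we must instead start from $X_t$, which depends on the data. For a chain in equilibrium, this costs nothing.

\begin{theorem}\label{thm:forecast}
Suppose that $Q$ is irreducible and that $X_0$ has the stationary distribution. Then for every inference and all $s,t>0$, the bounds~\eqref{eq:main} hold for $\Delta\coloneqq\bigl(\est^{X_t}_{s,t}(F)-\E^{X_t}_Q[F]\bigr)_+$, also conditionally on $X_t$.
\end{theorem}

These guarantees would be of little use if the bounds were nearly vacuous. For an inference with a fixed horizon $\zeta=T$, the distance between the upper and the lower bound is $w_x\coloneqq1-\est^x_{s,t}(1-F)-\est^x_{s,t}(F)$. Its average over the observed states is small as soon as the path is long enough.

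\begin{proposition}\label{prop:width}
Let $s\geq1$, suppose that $d_{X_t}>0$, and let $k$ be the number of states visited in $[0,t]$. Then $\sum_{x\in\states}\frac{d_x}{t}w_x\leq skT/t$.
\end{proposition}

Thus, with $s=6\epsilon^{-1}\log(18/\delta)$, each interval is reliable up to $\epsilon$ with probability at least $1-\delta$, and the average width is at most $\epsilon$ once $t\geq6kT\epsilon^{-2}\log(18/\delta)$. This is linear in $k$, although there can be $k(k-1)$ unknown rates between these states.

\subsection{Limits of the Guarantee}

Proposition~\ref{prop:nofatal} already showed that the fatal state is needed. The exponent in~\eqref{eq:main} cannot be improved by more than a constant factor.

\begin{proposition}\label{prop:lower}
There are a three-state chain and an inference as in Corollary~\ref{cor:hitting} for which the variable $\Delta$ of Theorem~\ref{thm:main} satisfies $P(\Delta>\epsilon)\geq\frac12e^{-6s\epsilon}$, for all $s>0$ and $0<\epsilon\leq\frac1{10}$.
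\end{proposition}

Finally, the estimator~\eqref{eq:estimator} also makes sense if $n_{xy}$ and $d_x$ are summed over several independent paths. The guarantee is then lost completely.

\begin{proposition}\label{prop:pooled}
For all $s>0$ and $\eta>0$, there are a chain, an inference with a fatal state and a finite collection of independent paths, each observed until its first transition, such that the lower expectation learned from the pooled data almost surely exceeds the true expectation by at least $1-\eta$.
\end{proposition}

\section{Discussion}

We have given the imprecision parameter $s$ a frequentist meaning. It is, up to a constant factor, the reciprocal of the expected worst overconfidence that a learned lower expectation can ever display. In this respect, an arbitrary property of an arbitrarily large chain is no harder than the bias of a coin. The customary values $s=1$ and $s=2$ are too small to offer much protection, as Proposition~\ref{prop:lower} shows, but the value that is needed can be chosen without knowing anything about the system.

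Our results concern one inference at a time; for $M$ inferences or initial states, a union bound replaces $\delta$ by $\delta/M$. We have not optimised the constants, and we do not claim that the intervals are the narrowest available. Cutting the path into independent replications, for instance, gives intervals that may be narrower, but it bypasses the learned model and so says nothing about it. Unbounded inferences and stationary expectations are not covered. For the latter, adding $\partial$ makes the bounds vacuous, and we do not know whether $\mathcal{Q}_s$ itself admits a dimension-free guarantee.

\begin{thebibliography}{99}

\bibitem{best}
van Aardenne-Ehrenfest, T., de Bruijn, N.G.: Circuits and trees in oriented linear graphs. Simon Stevin 28, 203--217 (1951)

\bibitem{agarwal}
Agarwal, A., Kakade, S., Yang, L.F.: Model-based reinforcement learning with a generative model is minimax optimal. In: COLT (2020)

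\bibitem{ashok}
Ashok, P., K\v{r}et\'insk\'y, J., Weininger, M.: PAC statistical model checking for Markov decision processes and stochastic games. In: CAV (2019)

\bibitem{bensimon}
Bensimon, E., Kontorovich, A., Wolfer, G.: Mixing-agnostic estimation of Markov chains. arXiv:2612.27428 (2026)

\bibitem{cartwright}
Cartwright, D.I., Field, M.J.: A refinement of the arithmetic mean--geometric mean inequality. Proc. Amer. Math. Soc. 71, 36--38 (1978)

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30 (1963)

\bibitem{iskandar}
Iskandar, R.: Imprecise transition matrices for Markov cohort models: lower and upper expectations with a practical health economic application. arXiv:2606.25716 (2026)

\bibitem{kalyanakrishnan}
Kalyanakrishnan, S., Shah, S., Guguloth, S.K.: A view of the certainty-equivalence method for PAC RL as an application of the trajectory tree method. arXiv:2501.02652 (2025)

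\bibitem{kingman}
Kingman, J.F.C.: Some inequalities for the queue GI/G/1. Biometrika 49, 315--324 (1962)

\bibitem{krak2017}
Krak, T., De Bock, J., Siebes, A.: Imprecise continuous-time Markov chains. Internat. J. Approx. Reason. 88, 452--528 (2017)

\bibitem{krak2018}
Krak, T., Erreygers, A., De Bock, J.: An imprecise probabilistic estimator for the transition rate matrix of a continuous-time Markov chain. arXiv:1804.01330 (2018)

\bibitem{kueffner}
Kueffner, K., Meggendorfer, T., Weininger, M., Wienh\"oft, P.: Anytime-valid data-driven verification for MDPs. arXiv:2606.25797 (2026)

\bibitem{manole}
Manole, T., Ramdas, A.: Martingale methods for sequential estimation of convex functionals and divergences. IEEE Trans. Inform. Theory 69 (2023)

\bibitem{meggendorfer}
Meggendorfer, T., Weininger, M., Wienh\"oft, P.: What are the odds? Improving the foundations of statistical model checking. arXiv:2404.05424 (2024)

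\bibitem{norris}
Norris, J.R.: Markov Chains. Cambridge University Press (1998)

\bibitem{schramm}
Schramm, O., Steif, J.E.: Quantitative noise sensitivity and exceptional times for percolation. Ann. of Math. 171, 619--672 (2010)

\bibitem{skulj}
\v{S}kulj, D.: Efficient computation of the bounds of continuous time imprecise Markov chains. Appl. Math. Comput. 250, 165--180 (2015)

\bibitem{szita}
Szita, I., L\H{o}rincz, A.: The many faces of optimism: a unifying approach. In: ICML (2008)

\bibitem{tiapkin}
Tiapkin, D., Belomestny, D., Moulines, E., Naumov, A., Samsonov, S., Tang, Y., Valko, M., M\'enard, P.: From Dirichlet to Rubin: optimistic exploration in RL without bonuses. In: ICML (2022)

\bibitem{walley}
Walley, P.: Inferences from multinomial data: learning about a bag of marbles. J. Roy. Statist. Soc. Ser. B 58, 3--57 (1996)

\bibitem{zaman1984}
Zaman, A.: Urn models for Markov exchangeability. Ann. Probab. 12, 223--229 (1984)

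\bibitem{zaman1986}
Zaman, A.: A finite form of de Finetti's theorem for stationary Markov exchangeability. Ann. Probab. 14, 1418--1427 (1986)

\end{thebibliography}

\newpage
\appendix

\section{Proofs of Main Results}

The maximum-likelihood chain draws the observed transitions with replacement. We will compare it with a path that draws them without replacement, and that can therefore be realised as a piece of the true chain. We then split the observed transitions over $m$ such paths. This yields a reverse martingale with mean one that must be large whenever the estimate is too high.

We begin with some conventions. We denote the initial state of the inference by $x_0$, and write $\theta\coloneqq\E^{x_0}_Q[F]$. We put $\lambda_{xy}\coloneqq q_{xy}$ for $x\neq y$. For the sake of Corollary~\ref{cor:idm}, we also allow transitions from a state to itself, at a rate $\lambda_{xx}\geq0$. These are recorded as part of the path, are counted by $n_{xx}$, and occur at rate $n_{xx}/d_x$ in the maximum-likelihood chain. Everywhere else, $\lambda_{xx}=0$.

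For the two theorems, we may assume that $F=\ind{\zeta<\infty}$. Indeed, we can add to $V$ an independent uniform variable $V'$ on $(0,1)$, and replace $\zeta$ by $\infty$ whenever $V'>F$; this changes neither $\theta$ nor the killed estimate. Since $\tau=\infty$ if $\zeta=\infty$, we then have $\est^{x_0}_{s,t}(F)=\E^{x_0}_\ML[e^{-s\tau}]$. We keep this assumption up to and including the proof of Theorem~\ref{thm:forecast}.

A \emph{point system} $N$ is a family of pairwise disjoint, locally finite sets $N_{xy}\subset(0,\infty)$, with $x,y\in\states$. It \emph{drives} a path from any given initial state, as follows. Every state has a clock that runs only while the path is in that state. When the clock of the current state $x$ reaches a point of $N_{xy}$, this point is used up and the path makes a transition to $y$. We call $N$ a \emph{Poisson system} if the $N_{xy}$ are independent Poisson processes with rates $\lambda_{xy}$. The driven path is then the CTMC with these rates, and we take the observed process to be constructed in this way.

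Fix $t>0$. Almost surely there is no transition at time $t$, so that $d_x>0$ for every visited state $x$. For each visited $x\neq X_t$, let $\ell(x)$ be the destination of the last transition out of $x$ in $[0,t]$. This \emph{last exit} corresponds to a point at $d_x$. The other transitions correspond to the points in the open intervals $(0,d_x)$, and we let $c_{xy}\coloneqq\lvert N_{xy}\cap(0,d_x)\rvert$. Counting entrances and departures gives
\begin{equation}\label{eq:balance}
\sum_yn_{yx}+\ind{x=X_0}=\sum_yn_{xy}+\ind{x=X_t}.
\end{equation}
Since $c$ is obtained from $n$ by removing one departure from each visited state other than $X_t$, it follows that
\begin{equation}\label{eq:imbalance}
\sum_y(n_{xy}-c_{xy})\leq1
\quad\text{and}\quad
\sum_yc_{yx}-\sum_yc_{xy}\leq1
\quad\text{for all }x\in\states.
\end{equation}
Let $\Sigma_t\coloneqq(X_0,X_t,n,d,\ell)$. Our first lemma is a continuous-time form of the urn representation in~\cite{zaman1984}, which rests on the last-exit argument of~\cite{best}. We include a proof for completeness.

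\begin{lemma}\label{lemma:uniform}
Given $\Sigma_t$, the sets $N_{xy}\cap(0,d_x)$ are independent, and each consists of $c_{xy}$ independent uniformly distributed points.
\end{lemma}
\begin{proof}
Fix the initial state and a sequence of $J$ transitions. On the event that exactly these occur in $[0,t]$, the first $J$ holding times have density $\prod_{x,y}\lambda_{xy}^{n_{xy}}e^{-\lambda_{xy}d_x}$, which depends only on $\Sigma_t$. The clock readings at the $J$ transitions are partial sums of the holding times, and this change of variables has Jacobian one. These readings are the $d_x$ of the visited states $x\neq X_t$, together with the points in the intervals $(0,d_x)$. Given $\Sigma_t$, those points therefore have a constant density on the set of configurations that are compatible with $\Sigma_t$. It remains to show that every configuration of distinct points with the counts $c_{xy}$ is compatible.

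Take such a configuration, add the last exits at the positions $d_x$, and drive a path from $X_0$. Halt it as soon as the clock of the current state $x$ reads $d_x$ and no unused point is left there. To halt in some $x\neq X_t$, the path would have to be in $x$ after all $\sum_yn_{xy}$ departures, which takes more entrances than~\eqref{eq:balance} allows. So it halts in $X_t$, and its own transition counts satisfy~\eqref{eq:balance} too.

Call a state \emph{finished} if its clock has reached $d_x$ by then; so $X_t$ is finished. If $y$ is finished, then all departures from $y$ have been made, and by~\eqref{eq:balance} so have all transitions into $y$. Every $x$ with $\ell(x)=y$ is then finished too. In the observed path, the last visit to $\ell(x)$ comes after the last visit to $x$, so iterating $\ell$ leads from any visited state to $X_t$. Hence all visited states are finished, and the driven path has the statistics $\Sigma_t$.\qed
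\end{proof}

In the next two lemmas we regard $\Sigma_t$ as fixed, assume that $d_{x_0}>0$, and restrict the state space to the visited states. Probabilities and expectations there refer to the following auxiliary processes, which start in $x_0$.

Reparametrise a path $\omega$ by its \emph{exposure time} $r=\int_0^u\mathrm{d}v/d_{\omega(v)}$. This is an invertible transformation of paths. It turns the maximum-likelihood chain into the CTMC $Z$ with rates $n_{xy}$, and it turns $\zeta$ into the stopping time $\tau$ of $Z$. Let $\tilde{Z}$ be the path that is driven by a point system with, for each pair $(x,y)$, exactly $c_{xy}$ independent uniform points in $(0,1)$. We call these points \emph{labels}, and we write $\tilde\tau$ for the value of $\tau$ on $\tilde{Z}$.

Comparing sampling with and without replacement is the classical way to obtain finite de Finetti theorems; see~\cite{zaman1986} for Markov chains. We need a comparison that is free of the number of states. This is where we use~\eqref{eq:imbalance}.

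\begin{lemma}\label{lemma:tv}
For all $b>0$, the laws of $Z$ and $\tilde{Z}$ on $[0,b]$ assign probabilities to any event that differ by at most $5b$.
\end{lemma}
\begin{proof}
We may assume that $b\leq1/5$. Let $Z'$ be the CTMC with rates $c_{xy}$. By~\eqref{eq:imbalance}, $Z$ is $Z'$ with extra transitions at a rate of at most one, so their total variation distance on $[0,b]$ is at most $b$. It suffices to show that the distance $\beta$ between $Z'$ and $\tilde{Z}$ is at most $4b$. In sums that involve $c_{xy}$, we omit the terms with $c_{xy}=0$.

Along a path, let $r_x$ be the current reading of the clock of $x$, and let $k_{xy}$ be the number of earlier transitions from $x$ to $y$. Given the past of $\tilde{Z}$, the unused labels of $x$ are independent and uniform on $(r_x,1)$. While in $x$, the path $\tilde{Z}$ therefore moves to $y$ with intensity $c_{xy}\rho_{xy}$, where
\begin{equation*}
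\rho_{xy}\coloneqq\frac{(c_{xy}-k_{xy})_+}{c_{xy}(1-r_x)},
\quad\text{so that}\quad
\lvert\rho_{xy}-1\rvert\leq\frac{\lvert k_{xy}-c_{xy}r_x\rvert}{c_{xy}(1-b)}.
\end{equation*}
Let $\Lambda_r$ be the likelihood ratio of $\tilde{Z}$ with respect to $Z'$ on $[0,r]$, evaluated along $Z'$. It starts at one, is multiplied by $\rho_{xy}$ at a transition from $x$ to $y$, and has derivative $-\Lambda_r\sum_yc_{xy}(\rho_{xy}-1)$ while the path is in $x$. It is bounded on $[0,b]$.

The function $\varphi(v)\coloneqq(1-v)_+^2$ satisfies
\begin{equation*}
\varphi(v\rho)-\varphi(v)-\varphi'(v)v(\rho-1)\leq(\rho-1)^2\quad\text{for all }v,\rho\geq0.
\end{equation*}
For $v\leq1$ this holds because $\varphi'$ is $2$-Lipschitz, and for $v>1$ the left-hand side equals $\varphi(v\rho)\leq\varphi(\rho)$. Since $\beta=\E[(1-\Lambda_b)_+]$, Jensen's inequality and Dynkin's formula give
\begin{equation}\label{eq:chi}
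\beta^2\leq\E[\varphi(\Lambda_b)]\leq\frac{1}{(1-b)^2}\,\E\int_0^b\chi_r\dd r,
\end{equation}
where $\chi_r\coloneqq\sum_y(k_{xy}-c_{xy}r_x)^2/c_{xy}$, evaluated at time $r$ and for $x=Z'_r$.

To bound the integral, we kill $Z'$ at an independent exponential time $K$ with rate $\kappa\coloneqq2/b\geq10$. Let $C$ be the rate matrix of $Z'$ and let $G\coloneqq(\kappa I-C)^{-1}$. Then $G(y,x)\geq0$ is the expected time spent in $x$ before $K$, starting from $y$, and the rows of $G$ sum to $1/\kappa$. By~\eqref{eq:imbalance}, every column of $\kappa I-C$ sums to at least $\kappa-1$. Multiplying this row vector of sums by $G$ on the right, we find that
\begin{equation}\label{eq:columns}
\sum_yG(y,x)\leq\frac{1}{\kappa-1}\quad\text{for all }x.
\end{equation}

Now fix $x$, let $g\coloneqq G(x,x)$, and let $p_y\coloneqq G(y,x)/g$ be the probability of reaching $x$ from $y$ before $K$. Start the chain in $x$ and watch it on the clock of $x$. By the strong Markov property, the transitions to $y$ that are followed by a return to $x$ before $K$ arrive as independent Poisson processes with rates $c_{xy}p_y$. This continues until an independent exponential time, at which the chain is killed in $x$ or leaves $x$ for good. That time is the total time spent in $x$, so its rate is
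\begin{equation}\label{eq:rate}
\kappa+\sum_yc_{xy}(1-p_y)=\frac1g.
\end{equation}
Given that the clock of $x$ reaches $v$, the count $k_{xy}$ at that moment is thus Poisson with mean $c_{xy}p_yv$. Hence, starting from $x$,
\begin{align*}
\E\int_0^K\ind{Z'_r=x}\chi_r\dd r
&=\int_0^\infty e^{-v/g}\sum_y\bigl(p_yv+c_{xy}(1-p_y)^2v^2\bigr)\dd v\\
&\leq g^2\sum_yp_y+2g^3\sum_yc_{xy}(1-p_y)\\
&\leq g\Bigl(\sum_yG(y,x)+2g\Bigr)\leq\frac{3g}{\kappa-1},
\end{align*}
where we used~\eqref{eq:rate} and~\eqref{eq:columns}. Starting from $x_0$ instead multiplies the left-hand side by $p_{x_0}=G(x_0,x)/g$. Summing over $x$, we obtain
\begin{equation*}
e^{-2}\,\E\int_0^b\chi_r\dd r\leq\E\int_0^K\chi_r\dd r\leq\frac{3}{\kappa(\kappa-1)}\leq\frac56b^2.
\end{equation*}
By~\eqref{eq:chi}, it follows that $\beta^2\leq\frac{25}{16}\cdot\frac56e^2b^2<16b^2$.\qed
\end{proof}

Let $U_i$, $i\in\mathcal{I}$, be the labels that drive $\tilde{Z}$. Up to time $r$, no clock exceeds $r$. The event $\{\tilde\tau\leq r\}$ is therefore determined by $V$ and by the labels that are at most $r$. The next lemma says that such a stopping rule reveals little about \emph{which} labels are small. It is related to the revealment inequality of Schramm and Steif~\cite{schramm}, but it is essential for us that only the runs that stop in time appear on its right-hand side.

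\begin{lemma}\label{lemma:variance}
For an integer $m\geq2$, let $S\coloneqq\{i\in\mathcal{I}:U_i<1/m\}$ and $\phi(S)\coloneqq P(\tilde\tau<1/m\,\vert\,S)$. Then $\Var\phi(S)\leq4m\,\E\bigl[\tilde\tau\ind{\tilde\tau<1/m}\bigr]$.
\end{lemma}
\begin{proof}
Write $U_i=1-e^{-T_i}$, where $T_i$ is the first point of a unit-rate Poisson process $\Pi_i$, and these processes are independent. Let $\{\mathcal{H}_r\}$ be the filtration generated by $V$ and $\Pi=(\Pi_i)_{i\in\mathcal{I}}$. Put $a\coloneqq-\log(1-1/m)$ and $\sigma\coloneqq-\log(1-\min\{\tilde\tau,1/m\})$. Then $\sigma\leq a$ is a stopping time, and $J\coloneqq\ind{\sigma<a}=\ind{\tilde\tau<1/m}$. By convexity,
\begin{equation*}
\alpha\coloneqq\E[J\sigma]/a\leq m\,\E[J\tilde\tau].
\end{equation*}
Since $S$ is a function of $\Pi(a)$, it suffices to show that $Y\coloneqq\E[J\,\vert\,\Pi(a)]$ has variance at most $4\alpha$.

The Charlier polynomials are defined by $(1+w)^ne^{-wr}=\sum_jC_j(n,r)w^j/j!$. For each $j$, the process $C_j(\Pi_i(r),r)$ is a martingale with second moment $j!r^j$, and for fixed $r>0$ these variables form a complete orthogonal system for the square-integrable functions of $\Pi_i(r)$. Expand $Y$ in products of these polynomials, and let $Y^j$ be the component of total degree $j$. The martingales $Y^j_r\coloneqq\E[Y^j\,\vert\,\mathcal{H}_r]$, $r\leq a$, are then orthogonal for distinct $j$, and $\E[(Y^j_r)^2]=(r/a)^j\E[(Y^j)^2]$. Let $W\coloneqq\sum_{j\geq2}Y^j$, $W_r\coloneqq\E[W\,\vert\,\mathcal{H}_r]$, $v_1\coloneqq\E[(Y^1)^2]$ and $v_2\coloneqq\E[W^2]$. Then $\Var Y=v_1+v_2$ and, by orthogonality and optional stopping,
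\begin{equation*}
v_1=\E[JY^1]=\E[JY^1_\sigma]
\quad\text{and}\quad
v_2=\E[JW]=\E[JW_\sigma].
\end{equation*}

The process $Y^1_r$ is a linear combination of the $\Pi_i(r)-r$. It thus has stationary independent increments, with mean zero and variance $v_1/a$ per unit of time. Kingman's inequality~\cite{kingman} states that a random walk from zero whose steps have mean $-\mu<0$ and variance $v$ has an expected supremum of at most $v/(2\mu)$. Applying it on dyadic grids, and using monotone convergence, we get $\E[\sup_r(Y^1_r-r/a)]\leq v_1/2$. Hence $v_1\leq\alpha+v_1/2$, so $v_1\leq2\alpha$.

For the remainder, note that $W_0=0$ and $\E[W_\sigma^2\ind{\sigma\leq r}]\leq\E[W_r^2]\leq v_2r^2/a^2$. Since $1/\sigma=1/a+\int_\sigma^ar^{-2}\dd r$, this implies that
\begin{equation*}
\E\Bigl[\frac{W_\sigma^2}{\sigma}\ind{\sigma>0}\Bigr]\leq\frac{v_2}{a}+\int_0^a\frac{v_2}{a^2}\dd r=\frac{2v_2}{a}.
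\end{equation*}
The Cauchy--Schwarz inequality now gives $v_2^2\leq\E[J\sigma]\cdot2v_2/a$, so $v_2\leq2\alpha$.\qed
\end{proof}

We now let the data be random again. Given a Poisson system $N$ and an integer $m\geq2$, give each point an independent uniform colour in $\{1,\ldots,m\}$, and divide all positions by $m$. The colour classes are then $m$ independent Poisson systems with the original rates. Let each of them drive a path from $x_0$, with its own independent copy of $V$, and let $F_1,\ldots,F_m$ be the values of $F$ on these paths. They are independent with mean $\theta$, so
\begin{equation*}
\Phi_m\coloneqq\prod_{j=1}^m\frac{2+F_j}{2+\theta}
\end{equation*}
is positive and has mean one. Note that $\Phi_m$ does not depend on $t$. Splitting a sample into disjoint blocks is Hoeffding's device for U-statistics~\cite{hoeffding}, which was applied to learned Markov models in~\cite{kalyanakrishnan}. For the use of reverse martingales in time-uniform bounds, see~\cite{manole}.

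\begin{lemma}\label{lemma:colour}
Fix $t>0$. Let $N$ be a Poisson system and let $\mathcal{G}$ be a $\sigma$-algebra such that $\Sigma_t$ is $\mathcal{G}$-measurable and the conclusion of Lemma~\ref{lemma:uniform} holds given $\mathcal{G}$. Let the colours and the copies of $V$ be chosen independently of $N$ and $\mathcal{G}$. Then for all $m\geq2$, almost surely,
\begin{equation*}
\E^{x_0}_\ML\bigl[(1-m\tau)_+\bigr]\leq\theta+\frac1m\Bigl(\frac52+3\log_+\E[\Phi_m\,\vert\,\mathcal{G}]\Bigr).
\end{equation*}
\end{lemma}
\begin{proof}
If $d_{x_0}=0$, then $\tau=\infty$ unless $\zeta=0$. The probability that $\zeta=0$ does not depend on the rate matrix and is at most $\theta$, so the claim holds. Now let $d_{x_0}>0$, and take all expectations conditionally on $\mathcal{G}$.

Index the points in the intervals $(0,d_x)$ by $\mathcal{I}$, in random order for each pair $(x,y)$, so that their positions are independent and uniform. Let $S_j\subseteq\mathcal{I}$ be the set of those with colour $j$. Each $S_j$ is distributed as the set $S$ in Lemma~\ref{lemma:variance}. Let $\tau_j$ be the exposure of the $j$-th path.

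As long as its exposure time is less than $1/m$, this path has spent less than $d_x/m$ in each state $x$, so it has only met points of $S_j$. In exposure time, a point of state $x$ with original position $u$ acts as a label $u/(md_x)$. Given the colours, these labels are independent and uniform on $(0,1/m)$, exactly like the labels $U_i$, $i\in S$, given $S$. Given the colours, the events $\{\tau_j<1/m\}$ are therefore independent, with probabilities $\phi(S_j)$. Since $F_j\geq\ind{\tau_j<1/m}$, Jensen's inequality yields
\begin{equation*}
(2+\theta)^m\,\E[\Phi_m\,\vert\,\mathcal{G}]\geq\E\prod_{j=1}^m\bigl(2+\phi(S_j)\bigr)\geq\exp\Bigl(m\,\E\log\bigl(2+\phi(S)\bigr)\Bigr).
\end{equation*}

The inequality of Cartwright and Field~\cite{cartwright} states that $\exp(\E\log W)\geq\E[W]-\Var(W)/(2w)$ for any random variable $W\geq w>0$ with finitely many values. Together with Lemma~\ref{lemma:variance}, it gives
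\begin{equation*}
\exp\Bigl(\E\log\bigl(2+\phi(S)\bigr)\Bigr)\geq2+P(\tilde\tau<1/m)-m\,\E\bigl[\tilde\tau\ind{\tilde\tau<1/m}\bigr]=2+\tilde\theta,
\end{equation*}
where $\tilde\theta\coloneqq\E[(1-m\tilde\tau)_+]\leq1$. If $\tilde\theta\geq\theta$, then $\log\frac{2+\tilde\theta}{2+\theta}\geq(\tilde\theta-\theta)/3$. In all cases, therefore,
\begin{equation*}
\tilde\theta\leq\theta+\frac3m\log_+\E[\Phi_m\,\vert\,\mathcal{G}].
\end{equation*}
Finally, $(1-m\tau)_+=m\int_0^{1/m}\ind{\tau\leq b}\dd b$, and $\{\tau\leq b\}$ depends only on $V$ and on $Z$ up to time $b$. So Lemma~\ref{lemma:tv} implies that $\E^{x_0}_\ML[(1-m\tau)_+]\leq\tilde\theta+\frac{5}{2m}$.\qed
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}.}
We first show that it suffices to consider rational $t$. For $t'$ slightly larger than $t$, the counts at $t'$ are those at $t$, and only the duration $d_y$ of $y=X_t$ differs. If $d_y>0$ at time $t$, then the transition rates and the killing rates $s/d_x$ converge as $t'\downarrow t$. So does $\E^{x_0}_\ML[e^{-s\tau}\ind{\zeta\leq T}]$, for each finite $T$. If $d_y=0$ at time $t$, then only paths that spend no time in $y$ before $\zeta$ contribute to the estimate at $t$, and their contribution at $t'$ is the same. In both cases, $\est^{x_0}_{s,t}(F)\leq\liminf_{t'\downarrow t}\est^{x_0}_{s,t'}(F)$.

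Let $\mathcal{G}_t$ be generated by $\Sigma_t$ and the observed path from time $t$ onwards. The points of $N$ in the intervals $(0,d_x)$ are determined by the path on $[0,t]$. By the Markov property, the conclusion of Lemma~\ref{lemma:uniform} thus also holds given $\mathcal{G}_t$. For $t'>t$, we can compute $\Sigma_{t'}$ from $\Sigma_t$ and the path on $[t,t']$, so $\mathcal{G}_{t'}\subseteq\mathcal{G}_t$. Hence $\E[\Phi_m\,\vert\,\mathcal{G}_t]$ is a non-negative reverse martingale with mean one. By Doob's maximal inequality,
\begin{equation}\label{eq:xi}
\xi_m\coloneqq\sup_{t>0\text{ rational}}\log_+\E[\Phi_m\,\vert\,\mathcal{G}_t]
\quad\text{satisfies}\quad
P(\xi_m>v)\leq e^{-v}\text{ for }v\geq0.
\end{equation}

Let $\xi_0\coloneqq\xi_1\coloneqq0$. For $b>0$ and $m=m(b)\coloneqq\lfloor1/b\rfloor$, we claim that almost surely, for all rational $t$,
\begin{equation}\label{eq:tent}
\E^{x_0}_\ML\bigl[(1-\tau/b)_+\bigr]-\theta\leq b\bigl(\tfrac72+3\xi_{m}\bigr).
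\end{equation}
This is trivial if $m\leq1$, because then $b>1/2$. Otherwise, let $y\coloneqq\frac52+3\xi_m$. By Lemma~\ref{lemma:colour}, the left-hand side is at most $\min\{1,y/m\}\leq(y+1)/(m+1)\leq b(y+1)$.

Now observe that $e^{-s\tau}=\int_0^\infty(1-\tau/b)_+\,s^2be^{-sb}\dd b$, and that $s^2be^{-sb}$ is a probability density. Integrating~\eqref{eq:tent} against it, we find that
\begin{equation*}
\Delta\leq\frac{7+6\bar\xi}{s},
\quad\text{where}\quad
\bar\xi\coloneqq\int_0^\infty\xi_{m(b)}\,\tfrac12s^3b^2e^{-sb}\dd b
\end{equation*}
is a convex combination of the $\xi_m$ with deterministic weights. By~\eqref{eq:xi}, $\E[\bar\xi]\leq1$, so $\E[\Delta]\leq13/s$. For $v\geq1$, convexity and~\eqref{eq:xi} give
\begin{equation*}
P(\bar\xi>v)\leq\E\bigl[(\bar\xi-v+1)_+\bigr]\leq\sup_m\E\bigl[(\xi_m-v+1)_+\bigr]\leq e^{1-v},
\end{equation*}
and for $v<1$ the bound $e^{1-v}$ is trivial. With $v=(s\epsilon-7)/6$, we conclude that $P(\Delta>\epsilon)\leq e^{13/6}e^{-s\epsilon/6}\leq9e^{-s\epsilon/6}$. The last statement of the theorem follows from Proposition~\ref{prop:killed}, which we prove below.\qed

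\medskip
\emph{Proof of Theorem~\ref{thm:forecast}.}
Extend the stationary chain to $(-\infty,t]$, and run the clocks backwards from $t$. That is, for each transition from $x$ to $y$ at a time $u\leq t$, we put a point in $N^*_{xy}$ at the time spent in $x$ during $[u,t]$, and we discard the points at zero, which are the last exits.

Consider the statistics $\Sigma$, $c$ and $d$ of any window $[t-t',t]$. The transitions before this window have positions of at least $d_x$. So $N^*_{xy}\cap(0,d_x)$ is the mirror image in $(0,d_x)$ of the corresponding set of forward clock readings, and the conclusion of Lemma~\ref{lemma:uniform} holds for $N^*$, given $\Sigma$.

As $t'\to\infty$, the ergodic theorem gives $d_x\to\infty$ and $c_{xy}/d_x\to\lambda_{xy}$, almost surely. The conditional law, given $\Sigma$, of the numbers of points of $N^*$ in finitely many bounded intervals therefore converges to the corresponding law for a Poisson system. Since $N^*$ does not depend on $t'$ and $X_t$ is part of $\Sigma$, bounded convergence shows that $N^*$ is a Poisson system, conditionally on $X_t=x_0$, for every $x_0$.

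Under this conditional law, we can apply Lemma~\ref{lemma:colour} to $N^*$, with $\mathcal{G}$ generated by $\Sigma_t$. By Markov's inequality, $\xi_m\coloneqq\log_+\E[\Phi_m\,\vert\,\mathcal{G}]$ has the tail bound in~\eqref{eq:xi}. The rest of the proof of Theorem~\ref{thm:main} applies without change.\qed

\section{Proofs of the Remaining Results}

\emph{Proof of Proposition~\ref{prop:killed}.}
The chain with rate matrix $Q'\in\mathcal{Q}_s$ can be run as the maximum-likelihood chain with extra events. In a state $y$ with $d_y>0$, these occur at rate $s/d_y$ and move the chain according to $A(y,\cdot)$. In a state with $d_y=0$, they occur at some finite rate. Given the path of the maximum-likelihood chain, the probability that no extra event occurs up to time $\zeta$ is thus at least $e^{-s\tau}$, and in that case $F$ has the same value for both chains. Since $F\geq0$, we get $\E^x_{Q'}[F]\geq\est^x_{s,t}(F)$.

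If $z$ is fatal, let $Q^M\in\mathcal{Q}_s$ send all extra events to $z$, at rate $M$ in the states with $d_y=0$. An extra event up to time $\zeta$ then forces $F=0$. By dominated convergence, $\E^x_{Q^M}[F]\to\est^x_{s,t}(F)$ as $M\to\infty$.\qed

\medskip
\emph{Proof of Proposition~\ref{prop:nofatal}.}
Let $\states=\{0,1\}$, $q_{01}=1$, $q_{10}=0$, $X_0=x=0$ and $F=\ind{\omega(1)=1}$, so that $\E^x_Q[F]=1-e^{-1}$. Let $H$ be the time of the only transition. For $t>H$, every $Q'\in\mathcal{Q}_s$ has $q'_{01}\geq1/H$ and $q'_{10}\leq s/(t-H)$, so
\begin{equation*}
\lE^x_{s,t}[F]\geq\bigl(1-e^{-1/H}\bigr)e^{-s/(t-H)}.
\end{equation*}
With probability $1-e^{-1/2}>1/3$ we have $H<1/2$. The limit of the right-hand side then exceeds $\E^x_Q[F]$ by at least $e^{-1}-e^{-2}>1/5$.\qed

\medskip
\emph{Proof of Corollary~\ref{cor:hitting}.}
The states in $\mathcal{B}$ are fatal for $F$, so Theorem~\ref{thm:main} gives the first inequality with probability at least $1-9e^{-s\epsilon/6}$. Let $F'$ be the indicator of reaching $\mathcal{B}$ before $\mathcal{A}$, and take the matrices $Q^M$ from the proof of Proposition~\ref{prop:killed}, with $z\in\mathcal{A}$. Under $Q^M$ the set $\mathcal{A}\cup\mathcal{B}$ is reached almost surely, whence $\uE^x_{s,t}[F]\geq1-\est^x_{s,t}(F')$. Since $\E^x_Q[F]\leq1-\E^x_Q[F']$, Theorem~\ref{thm:main} for $F'$ gives the second inequality with the same probability.\qed

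\medskip
\emph{Proof of Corollary~\ref{cor:idm}.}
Let the discrete-time chain take its steps at the points of a unit-rate Poisson process. This is a CTMC with recorded self-transitions, whose rates $\lambda_{xy}$ are the transition probabilities. A discrete-time inference becomes an inference that is settled at the time of the $\zeta$-th step. Take $t$ strictly between the $j$-th and the $(j+1)$-th step. The maximum-likelihood chain, killed at rate $s/d_x$, then moves from $x$ to $y$ with probability $n_{xy}/(n_x+s)$ and is killed otherwise. So $\est^x_{s,j}(F)$ equals the killed estimate at time $t$, and Theorem~\ref{thm:main}, whose proof allows self-transitions, applies.\qed

\medskip
\emph{Proof of Proposition~\ref{prop:width}.}
By~\eqref{eq:killed}, $w_x=1-\E^x_\ML[e^{-s\tau}]$ is the probability of being killed by time $T$ if killing occurs at rate $s/d_y$ in each state $y$. On the visited states, the killed chain has generator $B\coloneqq Q^\ML-sD^{-1}$. View $d$ as a row vector. By~\eqref{eq:balance}, each component of $dB$ is at most $1-s\leq0$, and so $de^{uB}\leq d$ for all $u\geq0$. Therefore,
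\begin{equation*}
\sum_xd_xw_x=\int_0^T\sum_y\bigl(de^{uB}\bigr)(y)\frac{s}{d_y}\dd u\leq skT.
\end{equation*}
Dividing by $t$ completes the proof.\qed

\medskip
\emph{Proof of Proposition~\ref{prop:lower}.}
Let $\states=\{0,1,2\}$, with $q_{01}=q_{02}=q_{10}=q_{20}=1$ and no other transitions. Let $X_0=x=0$, $\mathcal{A}=\{1\}$ and $\mathcal{B}=\{2\}$, so that $\E^x_Q[F]=1/2$. After $j$ departures from $0$, of which $H_j$ went to $1$, the estimate is $H_j/(j+s)$. It exceeds $1/2+\epsilon$ if and only if the random walk $W_j\coloneqq H_j-(1/2+\epsilon)j$ exceeds the level $(1/2+\epsilon)s\leq3s/5$.

Let $\gamma$ be the positive root of $\log\cosh(\gamma/2)=\gamma\epsilon$. From $\log\cosh v\geq v^2/2-v^4/12$ and $\epsilon\leq1/10$, we see that $\gamma\leq10\epsilon$. The process $e^{\gamma W_j}$ is a martingale with mean one. It is bounded until the level is crossed, it tends to zero if that never happens, and the overshoot of $W_j$ is at most $1/2$. By optional stopping, the level is crossed with probability at least $e^{-\gamma(3s/5+1/2)}\geq e^{-1/2}e^{-6s\epsilon}\geq\frac12e^{-6s\epsilon}$.\qed

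\medskip
\emph{Proof of Proposition~\ref{prop:pooled}.}
For an integer $j\geq2$, let $\states=\{0,1,\ldots,j^3\}\cup\{z\}$, with $q_{0i}=q_{i0}=1$ for $1\leq i\leq j^3$ and no other transitions. Let $x=0$, let $\zeta$ be the time of the $2j$-th transition, and let $F$ indicate that by then the path has avoided $z$ and has entered some state in $\{1,\ldots,j^3\}$ twice. Then $z$ is fatal and $\E^x_Q[F]\leq j^2/j^3=1/j$.

From each state other than $z$, observe $M\coloneqq\lceil j^{3/2}\rceil$ paths until their first transition. The killed maximum-likelihood chain survives each step with probability $M/(M+s)$, independently of its destination. Its $j$ departures from $0$ are independent draws from a distribution on at most $M$ states. The probability that they are all distinct is largest for the uniform distribution on $M$ states, and is therefore at most $e^{-j(j-1)/(2M)}$. By Proposition~\ref{prop:killed}, whose proof does not depend on the origin of the counts, the learned lower expectation is at least
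\begin{equation*}
\Bigl(\frac{M}{M+s}\Bigr)^{2j}\Bigl(1-e^{-j(j-1)/(2M)}\Bigr).
\end{equation*}
As $j\to\infty$, this tends to one while the true expectation tends to zero.\qed

\end{document}
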